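\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bfA}{{\mathbf A}}
\newcommand{\E}{\mathbb E}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{On the length of the sequences needed for universal classification: a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A universal classifier must decide whether two sequences come from the same unknown source in a given class. We ask how much shorter these sequences can be than those needed for universal compression of the class.

Suppose that, for every $\Delta$, sources at divergence $\Delta$ can be told apart at a length $N(\Delta)$ with $N(\Delta)^2\le B\Delta^{-\gamma}$, where $\gamma>2$. We show that the minimax redundancy per letter at length $n$ is then $O((B/n)^{1/(\gamma-1)})$. For $\gamma=2$ there is an extra factor $\log n$. In this sense classification gains at most a square root over compression.

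The law is proved for every class of finite-alphabet stationary sources with uniformly positive transitions and uniformly vanishing memory, up to an additive term $O((\log n)/n)$. It is also proved for every convex class of memoryless sources on an arbitrary alphabet, with no regularity assumption. In the convex case goodness-of-fit tests suffice, and the exponent is best possible.

We also find the least classification error, at lengths $N_1$ and $N_2$, over all families of $M$ stationary sources with transition probabilities at least $\delta$. For $\sqrt{\log M}\ll N_1\le N_2\ll\log M$ it is $2^{-(1+o(1))C^2N_1N_2/(2\log M)}$, where $C$ is the capacity of the symmetric channel with crossover probabilities $\delta$.

\medskip\noindent{\bf Index terms:} universal classification, universal data compression, two-sample testing, Kraft inequality.
\end{abstract}

\section{Introduction, notations and definitions}

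A {\bf classifier} is shown two independent sequences, one from a source $P$ and one from a source $Q$. It knows only a class that contains both sources, and it must decide whether they are equal or far apart. Classifiers have long been built from universal codes and empirical probabilities \cite{Z88,Gut,ZM}. Such constructions work once the sequences are long enough for the sources to be learned. The question is how much earlier any classifier can work.

Ziv \cite{Z09}, following Wyner and Ziv \cite{WZ}, proposed a critical length for sources with vanishing memory. His converse exhibits a family with many more members than there are sequences of length $N$, and infers that classification must fail. We show that this count alone is not sufficient: about $2^{C^2N^2/(2\log(1/\lambda))}$ sources with vanishing memory can be separated with a small error probability $\lambda$. We replace the count by a sharp inequality, and we derive converse theorems that apply to every class of the two kinds named in the abstract. We do not address whether the particular threshold of \cite{Z09} can be established by another argument.

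Let $\bfA=\{0,\dots,A-1\}$, $A\ge2$. We write $X_i^j$ for $X_i,\dots,X_j$ and $P^n$ for the law of $X_1^n$ under $P$. Logarithms are to base 2, $H$ is entropy, and $KL$ is the Kullback--Leibler divergence. The letter $c$ denotes an absolute constant, and $c_\gamma$ a constant that depends only on $\gamma$. Their values may change from line to line.

Given $0<\delta<1/A$, $\beta\ge1$ and an integer $k_0\ge1$, let $\mathcal M(\delta,\beta,k_0)$ be the class of stationary sources with the following two properties of \cite{Z09}.

\begin{itemize}
\item[A)] Positive transitions: for every $z\in\bfA$, almost surely,
$$P(X_1=z\mid X_{-\infty}^0,X_2^\infty)\ge\delta .$$
\item[B)] Vanishing memory: for all $F\in\sigma(X_{-\infty}^0)$ and $F'\in\sigma(X_{k_0}^\infty)$,
$$\beta^{-1}P(F)P(F')\le P(F\cap F')\le\beta P(F)P(F').$$
\end{itemize}
The third condition of \cite{Z09}, an entropy constraint, is not imposed here.

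Let $H_\delta$ be the entropy of the vector $(1-(A-1)\delta,\delta,\dots,\delta)$, and put
$$C=\log A-H_\delta,\qquad \kappa=\log\beta+(k_0-1)\log\frac1\delta .$$
Thus $C$ is the capacity of the {\it dithering channel}, which adds independent noise letters with that distribution modulo $A$.

A classifier at lengths $N_1,N_2$ is a function $f:\bfA^{N_1}\times\bfA^{N_2}\to[0,1]$. Its value is the probability of answering ``same''. We write $f(P,Q)$ for its mean under $P^{N_1}\times Q^{N_2}$. It {\it separates} $P_1,\dots,P_M$ with error $\lambda$ if
$$f(P_i,P_i)\ge1-\lambda\quad\text{for all }i,\qquad f(P_j,P_i)\le\lambda\quad\text{for all }j\ne i .$$

\section{The fidelity functions and the cost of classification}

For $P,Q\in\mathcal M(\delta,\beta,k_0)$ the fidelity function is the divergence rate
$$D(Q\|P)=\lim_{n\to\infty}\frac1nKL(Q^n\|P^n).$$
To see that the limit exists, take words $x,y$ and let $y'$ be $y$ without its first $k_0-1$ letters. By B) and A),
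$$P(xy)\le\beta P(x)P(y')\le2^\kappa P(x)P(y).$$
Hence $KL(Q^n\|P^n)-\kappa$ is superadditive in $n$. Fekete's lemma gives the limit, together with
\begin{equation}\label{fek}
KL(Q^n\|P^n)\le nD(Q\|P)+\kappa .
\end{equation}
By A), $D(Q\|P)\le\Delta_0$, where $\Delta_0=\log(1/\delta)>1$.

For a nonempty class $\mathcal C$, let $N(\Delta)$ be the least $N\ge1$ for which some classifier at lengths $N,N$ satisfies, for all $P,Q\in\mathcal C$,
$$f(P,P)\ge\tfrac45,\qquad f(P,Q)\le\tfrac15\ \text{ if }D(Q\|P)\ge\Delta .$$
The cost of universal compression is the minimax redundancy
$$\Red_n(\mathcal C)=\inf_R\sup_{P\in\mathcal C}KL(P^n\|R),$$
where $R$ ranges over all laws of $n$ letters.

For memoryless sources we allow any measurable space as the alphabet, identify a source with the law of one letter, and ask less of the classifier. The fidelity function is
$$d_H^2(P,Q)=\tfrac12\int(\sqrt{dP}-\sqrt{dQ})^2\le\min\{1,KL(Q\|P)\}.$$
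Call a pair $(l,m)$, with $l\ge0$ and $m\ge1$, {\it sufficient at fidelity} $\Delta$ if for every $P_0\in\mathcal C$ there is a test $\phi(x,z)\in[0,1]$, acting on $l$ training letters $x$ and $m$ test letters $z$, such that:
\begin{itemize}
\item[(i)] for every $x$, the mean of $\phi(x,\cdot)$ under $P_0^m$ is at most $1/3$;
\item[(ii)] the mean of $\phi$ under $P^{l+m}$ is at least $1/2$ for every $P\in\mathcal C$ with $d_H^2(P,P_0)\ge\Delta$.
\end{itemize}
Let $W(\Delta)$ be the least value of $m(l+m)$ over sufficient pairs. Each of the three usual problems bounds $W$.

\begin{itemize}
\item A goodness-of-fit test with $m$ letters and errors at most $1/3$, available for each null $P_0\in\mathcal C$, gives $W(\Delta)\le m^2$.
\item A two-sequence classifier gives such a test, since one sequence can be simulated from $P_0$. Thus $W(\Delta)\le N(\Delta)^2$.
\item As in \cite{Z88,Gut}, suppose that a test sequence of length $m$ can be attributed to one of two training sequences of length $l$, with error at most $1/8$ whenever their sources have $d_H^2\ge\Delta$. Simulate one training sequence from $P_0$. Let $\phi(x,z)$ be the probability of attributing $z$ to the other one, $x$, and reset $\phi(x,\cdot)$ to zero if it violates (i). By Markov's inequality this has probability at most $3/8$ in case (ii). So $W(\Delta)\le m(l+m)$.
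\end{itemize}

For $B>0$ and $\gamma\ge2$, define
$$\Psi(n)=\begin{cases}n\,(B/n)^{1/(\gamma-1)},&\gamma>2,\\ B\log(2n),&\gamma=2.\end{cases}$$
Theorems 2 and 3 show that a classification cost $N(\Delta)^2$ or $W(\Delta)$ of at most $B\Delta^{-\gamma}$ forces the redundancy to be $O(\Psi(n))$. For $\gamma>2$, we have $\Psi(n)/n=\Delta$ exactly when $n=\Delta\cdot B\Delta^{-\gamma}$. For power laws the conclusion therefore reads
$$\text{classification length}\ \gtrsim\ \sqrt{\text{compression length}/\Delta}\,.$$

Testing rates have been computed for many individual classes, such as smooth densities \cite{Ing,APS} and large alphabets \cite{DKW}. Gerber and Polyanskiy \cite{GP} observed the square-root relation between testing and estimation in several such classes, together with the trade-off between training and test lengths. Jia and Polyanskiy \cite{JP} proved an inequality of this kind for goodness-of-fit testing in the Gaussian sequence model with a compact, convex and orthosymmetric parameter set. Theorem 3 gives the inequality for every convex set of probability measures. Theorem 2 gives it for two-sequence classifiers without convexity, and for sources with memory.

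Theorems 1 and 4 are related to the equality problem with simultaneous messages and private coins. At fixed error, messages of order $\sqrt{\log M}$ bits are necessary and sufficient for that problem \cite{NS,Amb,BK}. The lower bound also holds for the information carried by the messages \cite{CSWY,AT}. So the order of the fixed-error bound (\ref{count}) below is known in that language. The explicit constants in \cite{AT} stay bounded as the error tends to zero. Theorem 1 has the sharp constant for small error, and it holds for stationary sources at unequal lengths.

The proof of Theorem 3 conditions on earlier samples to make later ones nearly independent. This device is known, and appears for example in \cite{RT,BGK}. The further step here is a decomposition over random mixtures, which removes every assumption on likelihood ratios.

\section{Statement of results}

We begin with the replacement for the counting argument. It is a Kraft inequality in which the redundancies are squared.

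\begin{theorem}
Let $N_1\le N_2$ and $\rho=N_2/N_1$. Suppose that stationary sources $P_1,\dots,P_M$ are separated with error $\lambda$ at lengths $N_1,N_2$. For $\lambda<\lambda'<1/2$ put
$$\tau=\log\frac{1-\lambda'}{\lambda'},\qquad\Lambda=(1-2\lambda')\tau,\qquad\omega=1+\frac{2\tau^2}{\Lambda}.$$
For a law $R$ on $\bfA^{N_1}$ let
$$b_i(R)=\E_{P_i}[-\log R(X_1^{N_1})]-\rho^{-1}H(P_i^{N_2}).$$
Then every $R$ satisfies
\begin{equation}\label{kraft}
\sum_{i=1}^M2^{-\rho(b_i(R)+\omega)^2/(2\Lambda)}\le\frac2{\lambda'-\lambda}.
\end{equation}
If $N_1=N_2=N$, then $b_i(R)=KL(P_i^N\|R)$, and the result holds for arbitrary laws on a finite set.
\end{theorem}

\paragraph{Proof of Theorem 1:}
The entropy per letter of a stationary source does not increase with the block length, so $b_i(R)\ge0$. Put $\varphi(b)=\rho(b+\omega)^2/(2\Lambda)$. With $2^{-\infty}=0$, the left side of (\ref{kraft}) is continuous in $R$. Let $R$ maximize it, and let $S$ be the maximum. From now on consider only the indices for which $b_i=b_i(R)$ is finite.

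{\it The maximizer is a mixture.} Let $\pi$ be the probability vector proportional to $(b_i+\omega)2^{-\varphi(b_i)}$, and let $\bar R=\sum_i\pi_iP_i^{N_1}$. When $R$ is moved towards $\bar R$, the derivative of the sum is a positive multiple of
$$\sum_x\frac{\bar R(x)^2}{R(x)}-1=\chi^2(\bar R\|R).$$
Hence $R=\bar R$. Call $i$ {\it light} if $\pi_i\le\lambda'-\lambda$. For a light index,
\begin{equation}\label{light}
\sum_{x,y}R(x)P_i^{N_2}(y)f(x,y)\le\lambda+\pi_i\le\lambda'.
\end{equation}

{\it A code for the longer sequence.} There is a law $R'$ on $\bfA^{N_2}$ with
\begin{equation}\label{long}
KL(P_i^{N_2}\|R')\le\rho b_i\quad\text{for all }i .
\end{equation}
For equal lengths take $R'=R$. In general, let $a_i=\E_{P_i}[-\log R(X_1^{N_1})]$, and let the probability vector $s$ maximize
$$\Phi(s)=H\Big(\sum_is_iP_i^{N_2}\Big)-\rho\sum_is_ia_i .$$
A mixture of stationary sources is stationary. Therefore
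$$H\Big(\sum_is_iP_i^{N_2}\Big)\le\rho H\Big(\sum_is_iP_i^{N_1}\Big)\le\rho\sum_is_ia_i,$$
and $\Phi(s)\le0$. Put $R'=\sum_is_iP_i^{N_2}$. The derivative of $\Phi$ towards the $i$-th vertex is $\E_{P_i}[-\log R']-\rho a_i-\Phi(s)$, and it is not positive. This gives (\ref{long}).

{\it The classifier improves the code.} For $y\in\bfA^{N_2}$ define
$$R_y(x)=\frac{R(x)\,2^{\tau(2f(x,y)-1)}}{Z(y)},$$
where $Z(y)$ normalizes. Then $b_i(R_y)=b_i-g_i(y)$, where
$$g_i(y)=\tau\big(2\,\E_{P_i}f(X_1^{N_1},y)-1\big)-\log Z(y),\qquad|g_i(y)|\le2\tau .$$
Let $i$ be light and let $Y$ have law $P_i^{N_2}$. By convexity, $2^{\tau(2f-1)}\le(1-f)2^{-\tau}+f2^\tau$. So (\ref{light}) gives
$$\E Z(Y)\le(1-\lambda')2^{-\tau}+\lambda'2^\tau=1.$$
By Jensen's inequality, $\E g_i(Y)\ge\Lambda$. Expanding the square, and using $\rho\ge1$,
\begin{equation}\label{drift}
\E\varphi(b_i-g_i(Y))\le\varphi(b_i)-\rho(b_i+\omega)+\frac{2\rho\tau^2}\Lambda\le\varphi(b_i)-\rho b_i-1 .
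\end{equation}
Jensen's inequality, (\ref{long}) and (\ref{drift}) now give
$$\sum_yR'(y)2^{-\varphi(b_i(R_y))}\ \ge\ 2^{-\E\varphi(b_i-g_i(Y))-KL(P_i^{N_2}\|R')}\ \ge\ 2\cdot2^{-\varphi(b_i)}.$$
Sum over the light indices. The left side is at most $S$, because $R$ is a maximizer. So the light indices contribute at most $S/2$ to $S$. There are at most $1/(\lambda'-\lambda)$ other indices, and each contributes at most 1. Hence $S\le2/(\lambda'-\lambda)$. \done

In particular, suppose that a family is separated with error $0.41$ at lengths $N,N$. Taking $\lambda'=0.45$, we get for every $R$ and every $b\ge0$
\begin{equation}\label{count}
\#\{i:KL(P_i^N\|R)\le b\}\le2^{c(b+1)^2}.
\end{equation}

\paragraph{A converse for every class with vanishing memory}

\begin{theorem}
Let $\mathcal C\subset\mathcal M(\delta,\beta,k_0)$ and $\Delta_j=2^{-j}\Delta_0$. For all $n\ge1$ and $J\ge0$,
\begin{equation}\label{red}
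\Red_n(\mathcal C)\le n\Delta_J+\kappa+c\sum_{j=1}^J\big(\Delta_jN(\Delta_j)+\kappa+1\big)^2 .
\end{equation}
If $N(\Delta)^2\le B\Delta^{-\gamma}$ for all $0<\Delta\le\Delta_0$, where $\gamma\ge2$, then
$$\Red_n(\mathcal C)\le c_\gamma\Psi(n)+c(\kappa+1)^2\log(2n).$$
\end{theorem}

\paragraph{Proof of Theorem 2:}
We may assume that the lengths in (\ref{red}) are finite. We construct finite sets $\mathcal C_j\subset\mathcal C$ such that every $P\in\mathcal C$ has $D(P\|P')\le\Delta_j$ for some $P'\in\mathcal C_j$. Any single source serves as $\mathcal C_0$.

Given $\mathcal C_{j-1}$, choose $P_1,P_2,\dots\in\mathcal C$, for as long as possible, with $D(P_k\|P_i)>\Delta_j$ for all $i<k$. Let $f$ be a classifier at length $N=N(\Delta_j)$ as in the definition of that length. Then $\min\{f(x,y),f(y,x)\}$ separates the chosen sources with error $2/5$.

By (\ref{fek}), each chosen source satisfies $KL(P_k^N\|(P')^N)\le2\Delta_jN+\kappa$ for some $P'\in\mathcal C_{j-1}$. Apply (\ref{count}) with $R=(P')^N$ for each $P'$. It shows that the selection stops after at most
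$$|\mathcal C_{j-1}|\,2^{c(2\Delta_jN+\kappa+1)^2}$$
steps. The selected sources form $\mathcal C_j$.

As in \cite{YB}, code with the uniform mixture of the cover. By (\ref{fek}), the mixture over $\mathcal C_J$ has redundancy at most $n\Delta_J+\kappa+\log|\mathcal C_J|$. This proves (\ref{red}).

For the last assertion put $\Delta_*=(B/n)^{1/(\gamma-1)}$, and take the least $J\ge0$ with $\Delta_J\le\Delta_*$. Since $N(\Delta_0)\ge1$, we have $B\ge\Delta_0^\gamma$. Hence $\Delta_0/\Delta_*\le n$ and $J\le\log(2n)$. If $J\ge1$, then $\Delta_J>\Delta_*/2$. Therefore $\sum_{j=1}^JB\Delta_j^{2-\gamma}$ is at most $c_\gamma n\Delta_*$ for $\gamma>2$, and equals $BJ$ for $\gamma=2$. \done

Theorem 2 also holds, with $\kappa=0$, for memoryless sources on an arbitrary alphabet whose pairwise divergences are bounded by some $\Delta_0\ge1$. Only (\ref{count}) needs to be checked. For finitely many laws with average $\bar P$, approximate $f$ in $L^1(\bar P\times\bar P)$ by a classifier that sees each sequence only through a finite partition. This changes the error by as little as we please, and passing to the partition does not increase divergences.

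\paragraph{A converse for every convex class of memoryless sources}

Now let $\mathcal C$ be any convex set of probability measures on a measurable space. Its members may be mutually singular. Let $\mu$ be a finitely supported prior on $\mathcal C$. Draw $\Theta$ from $\mu$, and then draw $X_1,X_2,\dots$ independently from $\Theta$. The Bayes risk of learning the source from $t$ letters, under KL loss, is
$$h_t(\mu)=I(\Theta;X_{t+1}\mid X_1^t)<\infty .$$
The chain rule gives
\begin{equation}\label{chain}
h_0(\mu)-h_t(\mu)=I(X_{t+1};X_1^t),
\end{equation}
so $h_t(\mu)$ is nonincreasing in $t$.

We use the redundancy--capacity theorem in Kemperman's form \cite{Kem}. For any set of laws on a measurable space, the minimax divergence equals the supremum of the mutual information over finitely supported priors. Thus
\begin{equation}\label{cap}
\Red_n(\mathcal C)=\sup_\mu\sum_{t=0}^{n-1}h_t(\mu).
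\end{equation}

\begin{theorem}
Let $\mathcal C$ be convex, with $W(\Delta)<\infty$ for $0<\Delta\le1$. For every finitely supported prior $\mu$ and every integer $T\ge0$,
\begin{equation}\label{int}
h_{2T}(\mu)\le c\int_0^1\log\bigg[1+\Big(\frac{W(\Delta)\,h_T(\mu)}{T+1}\Big)^{2/3}\bigg]d\Delta .
\end{equation}
Consequently:
\begin{itemize}
\item[(a)] If $W(\Delta)\le B\Delta^{-\gamma}$ for all $0<\Delta\le1$, where $\gamma\ge2$, then for all $\mu$, $t\ge0$ and $n\ge1$,
$$h_t(\mu)\le c_\gamma\Big(\frac B{t+1}\Big)^{1/(\gamma-1)},\qquad\Red_n(\mathcal C)\le c_\gamma\Psi(n).$$
\item[(b)] If $\int_0^1\log W(\Delta)\,d\Delta<\infty$, then $\Red_n(\mathcal C)/n\to0$.
\end{itemize}
\end{theorem}

We first prove two lemmas. Let $\nu$ be a finitely supported prior with mean $\bar P$, and let $\Theta^{[k]}$ be the average of $k$ independent draws $\Theta_1,\dots,\Theta_k$ from $\nu$. By convexity, $\bar P$ and $\Theta^{[k]}$ belong to $\mathcal C$. Put
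$$p_k(\nu,\Delta)=\Pr\{d_H^2(\Theta^{[k]},\bar P)\ge\Delta\}.$$

\begin{lemma}
$\displaystyle h_0(\nu)\le12\sum_{j\ge0}\int_0^1p_{2^j}(\nu,\Delta)\,d\Delta .$
\end{lemma}

\noindent{\bf Proof:} Let $e_k=\E\,KL(\Theta^{[k]}\|\bar P)$, so that $e_1=h_0(\nu)$. The finitely many members of the support have bounded densities with respect to $\bar P$. The inequality $KL\le(\log e)\chi^2$ therefore gives $e_k=O(1/k)$.

For two such mixtures $P,P'$ with midpoint $Q$,
\begin{align*}
&\tfrac12KL(P\|\bar P)+\tfrac12KL(P'\|\bar P)-KL(Q\|\bar P)\\
&\qquad=\tfrac12KL(P\|Q)+\tfrac12KL(P'\|Q)
\le\log e\int\frac{(dP-dP')^2}{2(dP+dP')}\\
&\qquad\le3\,d_H^2(P,P')\le6\,d_H^2(P,\bar P)+6\,d_H^2(P',\bar P).
\end{align*}
Take $P,P'$ to be independent copies of $\Theta^{[k]}$. Their midpoint is distributed as $\Theta^{[2k]}$, so
$$e_k-e_{2k}\le12\,\E\,d_H^2(\Theta^{[k]},\bar P).$$
Now sum over $k=1,2,4,\dots$. \done

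\begin{lemma}
Let $(l,m)$ be sufficient at fidelity $\Delta$. Let $r\ge1$ be an integer, and let $G$ be binomial with parameters $r(l+m)$ and $1/k$. Then
$$p_k(\nu,\Delta)\le3e^{-r/72}+rm\,\E[h_0(\nu)-h_G(\nu)].$$
\end{lemma}

\noindent{\bf Proof:} Let $\mathbb P$ be the law of $r(l+m)$ letters $V_1,V_2,\dots$ drawn independently from the random source $\Theta^{[k]}$. The first $rl$ are training letters. Under $\mathbb Q$ the training letters keep this law, while the last $rm$ letters are drawn from $\bar P$, independently of each other and of the training letters.

Run the randomized test for $P_0=\bar P$ on $r$ disjoint groups of letters. Let $F$ be the event that it returns 1 at least $5r/12$ times. Conditions (i) and (ii) and Hoeffding's inequality give
$$\mathbb Q(F)\le e^{-r/72},\qquad\mathbb P(F)\ge p_k(\nu,\Delta)-e^{-r/72}.$$
Apply the inequality $KL(\mathbb P\|\mathbb Q)\ge\E_{\mathbb P}\psi-\log\E_{\mathbb Q}2^\psi$ with $\psi$ the indicator of $F$. It yields
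$$KL(\mathbb P\|\mathbb Q)\ge p_k(\nu,\Delta)-3e^{-r/72}.$$

On the other hand, each $V_a$ has law $\bar P$ under $\mathbb P$, so
$$KL(\mathbb P\|\mathbb Q)=\sum_{a=rl+1}^{r(l+m)}I(V_a;V_1^{a-1}).$$
Generate $V_a$ by choosing a uniform label $\xi_a\in\{1,\dots,k\}$ and drawing from $\Theta_{\xi_a}$. The single letter $V_a$ is independent of the label vector $\xi$. Given $\xi$, groups of letters with different labels are independent. Let $G_a$ count the earlier letters with label $\xi_a$. By (\ref{chain}),
$$I(V_a;V_1^{a-1})\le I(V_a;V_1^{a-1}\mid\xi)=\E[h_0(\nu)-h_{G_a}(\nu)].$$
Finally, $G_a$ is stochastically smaller than $G$. \done

\paragraph{Proof of Theorem 3:}
Write $h_t=h_t(\mu)$. Inequality (\ref{int}) is trivial if $h_T=0$, so assume $h_T>0$. Choose $t$ uniformly from $\{T,\dots,2T\}$, and let $\nu$ be the posterior after $X_1^t$. Then $\E h_0(\nu)\ge h_{2T}$. For every integer $g\ge0$, telescoping gives
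\begin{align*}
\E[h_0(\nu)-h_g(\nu)]&=\frac1{T+1}\sum_{t=T}^{2T}(h_t-h_{t+g})\\
&=\frac1{T+1}\sum_{i=0}^{g-1}(h_{T+i}-h_{2T+i+1})\le\frac{g\,h_T}{T+1}.
\end{align*}
Put $u=W(\Delta)h_T/(T+1)$. Average Lemma 2 over $\nu$, using a pair $(l,m)$ that attains $W(\Delta)$. Since $\E G=r(l+m)/k$,
$$\E\,p_k(\nu,\Delta)\le3e^{-r/72}+r^2u/k .$$
When $u\le k$, take $r=\lceil(k/u)^{1/6}\rceil$ and use $e^{-r/72}\le cr^{-4}$. In all cases we obtain
$$\E\,p_k(\nu,\Delta)\le c\min\{1,(u/k)^{2/3}\}.$$
The sum of these bounds over $k=1,2,4,\dots$ is at most $c\log(1+u^{2/3})$. Averaging Lemma 1 over $\nu$ now proves (\ref{int}).

For (a), substitute $\Delta=x\,(Bh_T/(T+1))^{1/\gamma}$ in (\ref{int}). The integral $\int_0^\infty\log(1+x^{-2\gamma/3})\,dx$ is finite. So there is a constant $L_\gamma$ with
$$h_{2T}\le L_\gamma\Big(\frac{Bh_T}{T+1}\Big)^{1/\gamma}.$$
Put $y_t=h_t\,((t+1)/B)^{1/(\gamma-1)}$. Taking $T=\lfloor t/2\rfloor$ gives
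$$y_t\le2L_\gamma\,y_{\lfloor t/2\rfloor}^{1/\gamma}.$$
Since $y_0$ is finite, the case $t=0$ gives $y_0\le(2L_\gamma)^{\gamma/(\gamma-1)}$. The same bound follows for all $t$ by induction. The redundancy bound follows from (\ref{cap}).

For (b), inequality (\ref{int}) with $T=0$ gives
$$h_0\le c\int_0^1\log(1+W(\Delta)^{2/3})\,d\Delta+c\log(1+h_0^{2/3}).$$
Hence $h_0\le h^*$ for a finite $h^*$ that does not depend on $\mu$. Replace $h_T$ by $h^*$ in (\ref{int}). By dominated convergence $\sup_\mu h_t(\mu)\to0$, and (\ref{cap}) completes the proof. \done

Read as converses, Theorems 2 and 3 turn lower bounds on redundancy into lower bounds for classification. Suppose that $\Red_n\ge n^\alpha$ for infinitely many $n$, where $0<\alpha<1$. Then the classification cost cannot be $O(\Delta^{-\gamma})$ for any $\gamma<1+1/(1-\alpha)$.

Theorem 3(a) is attained for every $\gamma\ge2$. For all laws on $A$ letters, $W(\Delta)=O(A/\Delta^2)$ \cite{DKW}, and the redundancy is asymptotic to $\frac{A-1}2\log n$. For a H\"older ball of $s$-smooth densities on $[0,1]^d$ that are bounded away from zero, $W(\Delta)=O(\Delta^{-2-d/(2s)})$ \cite{Ing,APS}. The redundancy of this class has order $n^{d/(2s+d)}$ \cite{YB}, which is the order of $\Psi(n)$.

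\paragraph{The least error for a family of given size}

We return to stationary sources and show that the leading constant of Theorem 1 is exact.

\begin{theorem}
Fix $A\ge2$, $0<\delta<1/A$, $\beta>1$ and $0<\epsilon<1$. There is a constant $K$ such that the following holds for all sufficiently large $M$. For lengths
$$K\sqrt{\log M}\le N_1\le N_2\le\frac{\log M}K,\qquad\text{put}\quad\mathcal E=\frac{C^2N_1N_2}{2\log M}.$$
\begin{itemize}
\item[(a)] No family of $M$ stationary sources with property A) can be separated at these lengths with error $2^{-(1+\epsilon)\mathcal E}$.
\item[(b)] There is one family of $M$ sources in $\mathcal M(\delta,\beta,k_0)$, with $k_0\le K\sqrt{\log M}$, that can be separated with error $2^{-(1-\epsilon)\mathcal E}$ at every such pair of lengths.
\end{itemize}
\end{theorem}

\paragraph{Proof of Theorem 4(a):}
By A) and the concavity of entropy, $H(P_i^{N_2})\ge N_2H_\delta$. So $b_i(R)\le N_1C$ when $R$ is uniform, and Theorem 1 gives
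\begin{equation}\label{size}
\log M\le\frac{N_1N_2}{2\Lambda}\Big(C+\frac\omega{N_1}\Big)^2+\log\frac2{\lambda'-\lambda}.
\end{equation}
Take $\lambda=2^{-(1+\epsilon)\mathcal E}$ and $\lambda'=2\lambda$. As $K\to\infty$, uniformly over the stated lengths, we have $\mathcal E\to\infty$, $\mathcal E/N_1\to0$ and $\mathcal E/\log M\to0$. Also $\Lambda\sim(1+\epsilon)\mathcal E$ and $\omega=O(\mathcal E)$. The right side of (\ref{size}) is then $(1+o(1))(\log M)/(1+\epsilon)$, a contradiction. \done

\paragraph{Proof of Theorem 4(b): construction of the family.}
The sources will emit random linear combinations of the columns of a symmetric matrix. Comparing a row with a column goes back to \cite{Amb}, and the symmetry is that of Blom's key distribution scheme \cite{Blom}. We also use codes with rank distance \cite{Del} and sets with small bias \cite{NN}.

Fix a small $\eta\in(0,1/10)$ and let $M$ be large. Let $r$ be the least positive integer with $(\frac12-3\eta)r^2\ge\log M$, and let $d=\lceil\eta r\rceil$. At most $2^{2dr}$ binary $r\times r$ matrices have rank at most $d$. Since $r(r+1)/2-2dr\ge\log M$, a greedy choice gives $M$ symmetric matrices over $\mathbb F_2$ whose pairwise differences have rank at least $d$.

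Choose $2^{3d}$ vectors $u_a\in\mathbb F_2^r$ such that, for every $w\ne0$, the average of $(-1)^{\langle w,u_a\rangle}$ has absolute value at most $2^{-d}$. Random vectors have this property with high probability, by Hoeffding's inequality and a union bound. Expanding the indicator of a subspace $V$ in characters, we get for uniform $a$
\begin{equation}\label{bias}
\Pr\{u_a\in V\}\le2^{-\operatorname{codim}V}+2^{-d}.
\end{equation}
A {\it message} of the matrix $Z$ is a pair $(a,Zu_a)$ with $a$ uniform. It has $r+3d$ bits. Two pairs $(a,w)$ and $(a',w')$ {\it agree} if $\langle u_{a'},w\rangle=\langle u_a,w'\rangle$. By symmetry, messages of the same matrix always agree.

\begin{lemma}
Let $Z\ne Z'$ be two of the matrices, and let $q_1+q_2<d$. Take $q_1$ messages of $Z$ and $q_2$ messages of $Z'$, all independent. The probability that all $q_1q_2$ cross pairs agree is at most $2^{q_1+q_2-q_1q_2}$.
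\end{lemma}

\noindent{\bf Proof:} Agreement means $\langle u_{a'},(Z-Z')u_a\rangle=0$. Reveal the $q_1$ vectors $(Z-Z')u_a$ in turn. The preimage of the span of the earlier ones has codimension at least $d-q_1$. By (\ref{bias}), each vector lies in that span with conditional probability at most $2^{q_1-d+1}$.

If the final span has dimension $q_1-j$, each $u_{a'}$ is orthogonal to it with probability at most $2^{j-q_1+1}$. So the probability in question is at most
$$\sum_j\binom{q_1}j2^{j(q_1-d+1)}2^{q_2(j-q_1+1)}=2^{q_2-q_1q_2}\big(1+2^{q_1+q_2+1-d}\big)^{q_1}.$$
The last factor is at most $2^{q_1}$. \done

Put
$$L=\Big\lceil\frac{r+3d+1}{(1-\eta)C}\Big\rceil,\qquad g=\lceil\eta L\rceil,\qquad L^*=L+6g .$$
Below, $\zeta>0$ denotes a constant that depends only on $A,\delta,\eta$. At a fixed rate below capacity there are codes with exponentially small maximal error \cite[Ch.~5]{Gal}. So the dithering channel has a code of length $L$ with $2^{r+3d+1}$ words and maximal error at most $2^{-\zeta L}$.

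Choose a {\it marker} word of length $2g$ such that each of its substrings of length $g$ differs in at least $g/4$ places from:
\begin{itemize}
\item the all-zero word;
\item every substring of length $g$ of the marker that starts elsewhere;
\item every substring of length $g$ of each of $2^{r+3d}$ retained codewords.
\end{itemize}
Such a marker exists. For a uniformly random one, the number of differences in each comparison is binomial with parameters $g$ and $1-1/A$. This holds for overlapping substrings too, since each difference involves a new letter. A comparison thus fails with probability at most $e^{-g/8}$. The first two conditions involve $O(L^2)$ comparisons, and the third involves $O(L^2)$ per codeword. By Markov's inequality, some marker satisfies the first two and allows half of the codewords to be retained. Use these to encode the messages.

A {\it frame} consists of three pieces: the marker, the codeword of a fresh message of $Z$, and a run of zeros whose length is independent and uniform on $\{2g,\dots,4g-1\}$. The {\it clean sequence} is the stationary version of the concatenation of independent frames. The source $P_Z$ is its image under the dithering channel. It has property A), because every value of a noise letter has probability at least $\delta$.

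\begin{lemma}
The source $P_Z$ has property B) with $k_0\le K'L$, where $K'$ depends only on $\eta$ and $\beta$.
\end{lemma}

\noindent{\bf Proof:} Let $\ell<L^*$ be the length of a frame. Let $v(t)$ be the probability that a frame starts at $t$, given that one starts at 0. At most one frame starts in any $2g$ consecutive places, so the renewal equation gives $v(t)\le1/(2g)$ for $t\ge1$.

Let $S_j$ be the sum of $j$ frame lengths. Its law is log-concave, and hence unimodal. Each length is a constant, plus a uniform variable on $\{0,\dots,g-1\}$, plus $g$ times a fair bit. So the largest atom of $S_j$ is at most $1/(g\sqrt j)$. By unimodality this also bounds the total variation distance between $S_j$ and $S_j+1$.

For $t\ge jL^*$ we have $v(t)=\E v(t-S_j)$, and therefore
$$|v(t+1)-v(t)|\le\frac1{2g^2\sqrt j}.$$
Since $\sum_{i\ge0}\Pr\{\ell>i\}v(t-i)=1$, it follows that
$$|v(t)\,\E\ell-1|\le\frac{(L^*)^2}{2g^2\sqrt j}\qquad\text{for }t\ge(j+1)L^*.$$
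Choose $j=j(\eta,\beta)$ so that this is at most $1-1/\beta$, and let $k_0=(j+3)L^*$.

Condition on the first frame start $t_1\ge1$ and on everything before it. The frame that covers place $k_0$ then starts at $k_0-i$ with probability $v(k_0-i-t_1)\Pr\{\ell>i\}$. This is within a factor $\beta$ of the stationary probability $\Pr\{\ell>i\}/\E\ell$. Given that start, $X_{k_0}^\infty$ is independent of the conditioning. Property B) follows. \done

\paragraph{A universal classifier for the family.}
Consider a window of length $2g$ in the clean sequence that is not the marker of a frame. It meets at most two pieces, so one of its halves lies inside a single piece. It therefore differs from the marker in at least $g/4$ places.

After dithering, the mean Hamming distance from the marker is $2g(A-1)\delta$ for a true marker. For any other window it is larger by at least $(1-A\delta)g/4$. Call an interval of length $2g+L$ {\it marked} if its first $2g$ letters are at distance at most $2g(A-1)\delta+(1-A\delta)g/8$ from the marker. Decode its last $L$ letters to obtain its message.

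For $i=1,2$ let
$$m_i=\lfloor N_i/L^*\rfloor-1,\qquad e_i=\lceil\eta m_i\rceil,\qquad q_i=m_i-2e_i .$$
The classifier answers ``same'' if it can select $m_i-e_i$ disjoint marked intervals in the $i$-th sequence, for $i=1,2$, so that all cross pairs of their messages agree.

Since $L$ has order $\sqrt{\log M}$, a large $K$ makes $m_1$ as large, and $m_2/L$ as small, as we wish. In particular $q_1+q_2<d$, and $k_0\le K\sqrt{\log M}$.

Call an interval {\it genuine} if it consists of the marker and the codeword of a frame. The $i$-th sequence contains between $m_i$ and $2m_i$ genuine intervals. Call an interval {\it faulty} if it is marked but not genuine, or if it is genuine but unmarked or wrongly decoded.

Given the clean sequence, disjoint intervals are faulty independently. By Hoeffding's inequality and the choice of the code, each is faulty with probability at most $2^{-\zeta L}$, after reducing $\zeta$. As $N_i=O(L^2)$, the probability that the $i$-th sequence has $e_i$ disjoint faulty intervals is at most
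$$(N_i2^{-\zeta L})^{e_i}\le2^{-\zeta\eta m_1L/2}\le2^{-m_1m_2}.$$

Suppose that this happens in neither sequence. If the sources are equal, the answer is ``same''. If they differ, the answer ``same'' requires $q_1$ genuine intervals in the first sequence and $q_2$ in the second whose true messages agree in all cross pairs. There are at most $2^{2m_1+2m_2}$ choices of these intervals, and the true messages are independent of the frame positions. By Lemma 3, the error is at most
$$2^{3(m_1+m_2)-q_1q_2}+2^{1-m_1m_2}.$$
For large $K$, this is at most $2^{-(1-O(\eta))N_1N_2/(L^*)^2}$. Finally,
$$(L^*)^2=(1+O(\eta))\,\frac{2\log M}{C^2}.$$
Choosing first $\eta$ small, then $K$ large and then $M$ large proves Theorem 4(b). \done

By Fano's inequality, naming the source in this family requires at least about $(\log M)/C$ letters. Classification with any fixed error requires only order $\sqrt{\log M}$ letters, and (\ref{size}) shows that no family of this size with property A) does better. Theorem 4 gives the exact constant only as the error tends to zero, and the memory of its sources grows like $\sqrt{\log M}$. The constants for a fixed error, and for much shorter memory, are not determined here.

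\begin{thebibliography}{99}

\bibitem{Z09} J. Ziv, ``On the optimality of universal classifiers for finite-length individual test sequences,'' arXiv:0909.4233.

\bibitem{WZ} A. D. Wyner, J. Ziv, ``Classification with finite memory,'' {\it IEEE Trans. Inf. Theory}, vol. 42, pp. 337--347, 1996.

\bibitem{Z88} J. Ziv, ``On classification with empirically observed statistics and universal data compression,'' {\it IEEE Trans. Inf. Theory}, vol. 34, pp. 278--286, 1988.

\bibitem{Gut} M. Gutman, ``Asymptotically optimal classification for multiple tests with empirically observed statistics,'' {\it IEEE Trans. Inf. Theory}, vol. 35, pp. 401--408, 1989.

\bibitem{ZM} J. Ziv, N. Merhav, ``A measure of relative entropy between individual sequences with application to universal classification,'' {\it IEEE Trans. Inf. Theory}, vol. 39, pp. 1270--1279, 1993.

\bibitem{Ing} Yu. I. Ingster, ``Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics,'' {\it Theory Probab. Appl.}, vol. 31, pp. 333--337, 1987.

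\bibitem{APS} E. Arias-Castro, B. Pelletier, V. Saligrama, ``Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension,'' arXiv:1607.08156.

\bibitem{DKW} C. Daskalakis, G. Kamath, J. Wright, ``Which distribution distances are sublinearly testable?'' arXiv:1708.00002.

\bibitem{GP} P. R. Gerber, Y. Polyanskiy, ``Likelihood-free hypothesis testing,'' {\it IEEE Trans. Inf. Theory}, vol. 70, 2024.

\bibitem{JP} Z. Jia, Y. Polyanskiy, ``Gaussian sequence model: sample complexities of testing, estimation and LFHT,'' preprint, 2025.

\bibitem{NS} I. Newman, M. Szegedy, ``Public vs. private coin flips in one round communication games,'' {\it Proc. STOC}, 1996.

\bibitem{Amb} A. Ambainis, ``Communication complexity in a 3-computer model,'' {\it Algorithmica}, vol. 16, pp. 298--301, 1996.

\bibitem{BK} L. Babai, P. G. Kimmel, ``Randomized simultaneous messages: solution of a problem of Yao in communication complexity,'' {\it Proc. IEEE Conf. Computational Complexity}, 1997.

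\bibitem{CSWY} A. Chakrabarti, Y. Shi, A. Wirth, A. Yao, ``Informational complexity and the direct sum problem for simultaneous message complexity,'' {\it Proc. FOCS}, 2001.

\bibitem{AT} J. M. Arrazola, D. Touchette, ``Quantum advantage on information leakage for equality,'' arXiv:1607.07516.

\bibitem{RT} P. Raghavendra, N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' {\it Proc. SODA}, 2012.

\bibitem{BGK} R. C. Bottesch, D. Gavinsky, H. Klauck, ``Equality, revisited,'' arXiv:1511.01211.

\bibitem{YB} Y. Yang, A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' {\it Ann. Statist.}, vol. 27, pp. 1564--1599, 1999.

\bibitem{Kem} J. H. B. Kemperman, ``On the Shannon capacity of an arbitrary channel,'' {\it Indag. Math. (Proceedings)}, vol. 77, pp. 101--115, 1974.

\bibitem{Blom} R. Blom, ``An optimal class of symmetric key generation systems,'' {\it Proc. EUROCRYPT}, 1984.

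\bibitem{Del} P. Delsarte, ``Bilinear forms over a finite field, with applications to coding theory,'' {\it J. Combin. Theory Ser. A}, vol. 25, pp. 226--241, 1978.

\bibitem{NN} J. Naor, M. Naor, ``Small-bias probability spaces: efficient constructions and applications,'' {\it SIAM J. Comput.}, vol. 22, pp. 838--856, 1993.

\bibitem{Gal} R. G. Gallager, {\it Information Theory and Reliable Communication}, Wiley, 1968.

\end{thebibliography}

\end{document}
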